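\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\H{{\cal H}}
\def\T{{\cal T}}
\def\A{{\cal A}}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\ve{\varepsilon}
\def\v{\vskip 1em}
\def\bel{\begin{equation}\label}
\def\eeq{\end{equation}}
\def\endproof{\hfill$\Box$\v}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf The Slicing Conjecture for Convex Sets\\ and for Sets Close to a Disc}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bressan, Chiri and Marchini conjectured that, for a given area, no bounded open set in the plane has a larger slicing cost than the disc. We prove this for all convex sets, with a stability estimate of sharp order. As a consequence, if the control effort is large enough, the disc is the convex island of given area on which eradication takes the longest time. We also prove the conjecture, with a quadratic remainder, for every bounded open set which is sufficiently close to a disc in measure. Here no assumption is made on regularity or topology. For the remaining sets the conjectured bound is obtained up to a factor $1.068$.
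\end{abstract}

\section{Introduction}

Let a bounded open set $G\subset\R^2$ describe an island occupied by an invasive population. In the model of \cite{BMS}, the contaminated region $\Omega(t)\subseteq G$ is steered by choosing the inward normal speed $\beta$ of its boundary, subject to a bound on the total effort:
\bel{effort}
\int_{G\cap\partial\Omega(t)}\max\{0,1+\beta\}\,d\H^1~\le~M .
\eeq
\begin{itemize}
\item[{\bf (MTP)}] {\bf Minimum Time Problem.} {\it Find the infimum $\T_M(G)$ of the times needed to steer $G$ to the empty set, under the constraint (\ref{effort}).}
\end{itemize}
As $M\to\infty$ one is led to a purely geometric problem \cite{B,BCM}. We write $|G|$ for the area of $G$. A {\bf slicing} of $G$ is an increasing family of sets $\Omega(t)\subseteq G$ with $|\Omega(t)|=t$, for $0\le t\le |G|$.
\begin{itemize}
\item[{\bf (OSP)}] {\bf Optimal Slicing Problem.} {\it Find the infimum $V(G)$, over all slicings, of the cost}
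$$J(\Omega)~\doteq~\int_0^{|G|}\H^1\bigl(G\cap\partial\Omega(t)\bigr)\,dt .$$
\end{itemize}
Since $V(sG)=s^3V(G)$, we can compare sets having the same area as the unit disc $D$. The slicing cost of $D$ was computed in \cite{BCM}:
$$V_0~\doteq~V(D)~=~{2\pi\over3}\,\lambda~=~4.9978\ldots,\qquad\qquad \lambda~\doteq~1+\log4 .$$
The {\bf slicing conjecture} \cite[Conjecture 5.1]{BCM} states that
\bel{conj}
V(G)~\le~V_0\qquad\hbox{whenever}\quad |G|=\pi .
\eeq
In \cite{BCM} it was verified for ellipses and for triangles. The static counterpart of (\ref{conj}) compares the shortest cuts enclosing one prescribed area; see \cite{EFKNT} for the bisection of convex sets, and \cite{WW} for other areas. As observed in \cite{BCM}, a comparison of this kind does not directly give (\ref{conj}), because the minimizers for different areas need not be nested. No such comparison is used below.

For bounded open sets of area $\pi$, we prove the following results.
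\begin{itemize}
\item If $G$ is convex, then (\ref{conj}) holds. The difference $V_0-V(G)$ is bounded above and below by constant multiples of $1-\rho$, where $\rho$ is the inradius (Theorem~\ref{t:convex}).
\item If $G$ is convex and $M\ge10^4$, then $\T_M(G)\le \T_M(D)$, with equality only for discs (Theorem~\ref{t:time}).
\item There is $\delta>0$ such that (\ref{conj}) holds, with a quadratic remainder, whenever $G$ differs from a unit disc by a set of area $\le\delta$ (Theorem~\ref{t:local}). Such a set may have holes, long tentacles, or infinitely many components.
\item In all cases $V(G)\le16/3<1.068\,V_0$ (Proposition~\ref{p:all}).
\end{itemize}
We do not prove (\ref{conj}) for nonconvex sets which are far from every disc.

The starting point is an idea from Weinberger's work on Neumann eigenvalues \cite{W}: an optimizer for the disc is extended radially, centered, and averaged over rotations. In our problem the cost of a fixed family of curves is quadratic in the characteristic function of $G$, and averaging alone does not absorb the quadratic term. We therefore use an optimal slicing of the disc in which all curves have one endpoint in common. Since this endpoint never moves, the shape of $G$ at that single point affects the cost at first order. A good choice of the point then pays for the quadratic term.

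These slicings are introduced in Section~\ref{s:2}. Sections~\ref{s:3} and~\ref{s:4} deal with convex sets, and Section~\ref{s:5} with sets close to a disc. Two elementary inequalities are checked in the Appendix.

\section{Slicing by lines and by arcs}\label{s:2}

We begin with the bound provided by straight cuts.

\begin{proposition}\label{p:all}
Every bounded open set of area $\pi$ satisfies $V(G)\le16/3$.
\end{proposition}

{\bf Proof.} Let $\varphi_\theta(y)$ be the length of the intersection of $G$ with the line $x_1\cos\theta+x_2\sin\theta=y$. Slicing by these lines costs at most $\int\varphi_\theta^2\,dy$. Using polar coordinates for $x-x'$, we get
$${1\over\pi}\int_0^\pi\!\!\int\varphi_\theta^2\,dy\,d\theta~=~{1\over\pi}\int_G\int_G{dx\,dx'\over|x-x'|}\,.$$
By Riesz' rearrangement inequality \cite[Theorem 3.7]{LL}, the right side does not decrease when $G$ is replaced by $D$. For the disc, the left side is $\int_{-1}^14(1-y^2)\,dy=16/3$.
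\endproof

Next, identify $\R^2$ with the complex plane. For an angle $q$ and $0<\omega<2\pi$, let $\gamma(q,\omega)\subset D$ be the circular arc from $e^{iq}$ to $e^{i(q+\omega)}$ which is perpendicular to $\partial D$. Its equation is
\bel{kappa}
{\rm Im}\,{e^{iq}+x\over e^{iq}-x}~=~\kappa,\qquad\qquad \kappa~\doteq~\cot{\omega\over2}\,.
\eeq
For fixed $q$ these arcs foliate $D$. As $\omega$ increases they move with normal speed
$$v~=~{|x-e^{iq}|^2\over|e^{i(q+\omega)}-e^{iq}|^2}~\le~1,$$
so that $dx=v\,d\H^1d\omega$. On the half of the arc ending at $e^{i(q+\omega)}$, which we call the second half, one has $v\ge1/4$. With $\sigma=(\pi-\omega)/2$, the length of the arc and the rate at which it sweeps area are
$$p(\omega)~=~2\sigma\cot\sigma,\qquad\qquad b(\omega)~=~\int_\gamma v\,d\H^1~=~{\sigma\cos\sigma\over\sin^3\sigma}-\cot^2\sigma .$$
We extend $p,b$ as even $2\pi$-periodic functions, and set
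$$a(\omega)\doteq\int_0^\omega b,\qquad\quad w\doteq p+b,\qquad\quad b_0\doteq{\pi\over2}-1 .$$
Each arc has minimum length among all cuts of $D$ enclosing the same area. Hence $p=I(a)$, where $I$ is the isoperimetric profile of $D$, and
\bel{V0}
\int_0^{2\pi}p\,b\,d\omega~=~\int_0^\pi I(t)\,dt~=~V_0 ;
\eeq
see the Appendix of \cite{BCM}.

\begin{lemma}\label{l:pb}
{\rm (i)} The functions $p,b$ are concave on $[0,2\pi]$, vanish at $0$, and have maxima $p(\pi)=2$, $b(\pi)=2/3$. Their mean values are $\log4$ and $1/2$. Moreover, $I^2$ is concave.

{\rm (ii)} One has $p(\pi/2)=\pi/2$, $b(\pi/2)=b_0$ and, for all $\omega$,
$$p(\omega)\le{\pi\over2}-b_0\cos\omega,\qquad\quad b(\omega)\le b_0-(\pi-3)\cos\omega,$$
$$p(\omega)+p(\pi-\omega)~\le~\pi-\Bigl(2-{\pi\over2}\Bigr)\cos^2\omega .$$

{\rm (iii)} The coefficients $\widehat w_k\doteq\int_0^{2\pi}w\cos k\omega\,d\omega$ satisfy $\widehat w_1=-\pi$, and $|\widehat w_k|\le3\pi/4$ for $k\ge2$.
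\end{lemma}

{\bf Proof.} {\bf 1.} On $]0,2\pi[$, differentiation gives $b=1+p''$ and $p'=\kappa b$. Every nonconstant term in the Taylor series of $\sigma\cot\sigma$ is an even power with a negative coefficient. Hence $p$ and $b$ are concave. The mean values follow from $\int_0^{\pi/2}\sigma\cot\sigma\,d\sigma={\pi\over2}\log2$ and $a(2\pi)=\pi$. Finally, $(I^2)'=2p\kappa=2(\pi-\omega)$ is decreasing.
\v
{\bf 2.} Set $y=\sin^2\sigma=(1+\cos\omega)/2$. Then
$$p~=~2(1-y)\sum_{n\ge0}{(2n)!!\over(2n+1)!!}\,y^n,\qquad\qquad b~=~1+{p/2-1\over y}\,.$$
The coefficients in the sum are decreasing. Therefore all $y$-derivatives of $p$ and $b$ are negative on $[0,1[$. At $y=1/2$ one finds $p_y=2-\pi$, $b_y=6-2\pi$ and $p_{yy}=2\pi-8$. Taylor's formula at this point yields (ii).
\v
{\bf 3.} Since $w=1+p+p''$, we have $\widehat w_1=p'(2\pi-)-p'(0+)=-\pi$. For $k\ge2$, write $\widehat w_k=k^{-2}\int_0^{2\pi} w''(1-\cos k\omega)\,d\omega$ and use $\int|w''|=2w'(0+)=3\pi/2$.
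\endproof

To slice a general set, we continue the arcs outside $D$. Given $h>0$ and $\xi\in\R$, the {\bf tail} issuing from $e^{i\theta}$ is the curve
\bel{tail}
r~\mapsto~r\,e^{i(\theta+\xi\chi(r))},\qquad r\ge1,\qquad\qquad \chi(r)\doteq\max\Bigl\{0,\log{r\over1+h}\Bigr\}.
\eeq
For $\xi=0$ this is a ray. Set $E\doteq G\setminus D$ and $F\doteq D\setminus G$. Let $\ell(\theta)$ be the length of the part of the tail inside $E$, and let $m(\theta)$ be the integral of $r\,dr$ over the same part. Define
$$f(q,\omega)~\doteq~\H^1\bigl(F\cap\gamma(q,\omega)\bigr),\qquad\qquad n(q,\omega)~\doteq~\int_{F\cap\gamma(q,\omega)}v\,d\H^1~\le~f(q,\omega).$$

\begin{lemma}\label{l:J}
For every $q$, the bounded open set $G$ has a slicing whose cost is at most
\bel{J}
J(q)~\doteq~\int_0^{2\pi}\bigl[p+\ell(q)+\ell(q+\omega)-f\bigr]\,\bigl[b+m(q+\omega)-n\bigr]\,d\omega .
\eeq
\end{lemma}

{\bf Proof.} The arc $\gamma(q,\omega)$ and the tails from its endpoints bound an open set $U_\omega$ which increases with $\omega$. The first bracket is $\H^1(G\cap\partial U_\omega)$. The second is the derivative of the absolutely continuous function $\omega\mapsto|G\cap U_\omega|$. It remains to parameterize the sets $G\cap U_\omega$ by their area.
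\endproof

\section{The slicing cost of a convex set}\label{s:3}

\begin{theorem}\label{t:convex}
Let $G\subset\R^2$ be a bounded open convex set with area $\pi$ and inradius $\rho$. Then
\bel{main}
{1-\rho\over100}~\le~V_0-V(G)~\le~3V_0\,(1-\rho).
\eeq
In particular, discs are the only maximizers of the slicing cost among convex sets of given area.
\end{theorem}

We first choose the disc on which the arcs will be drawn. If a disc $B$ is contained in a convex polygon $G$, the components of $G\setminus\overline B$ will be called {\bf pockets}. They are separated by the {\bf contact points}, where $\partial B$ touches $\partial G$. The next lemma adapts the usual search for the centroid of a tree.

\begin{lemma}\label{l:centroid}
Every convex polygon $G$ contains a disc $B$, with at least two contact points, such that each pocket has area $\le{1\over2}|G\setminus B|$.
\end{lemma}

{\bf Proof.} Call a pocket heavy if it violates this bound. At most one pocket is heavy. We start from a largest inscribed disc, whose pockets all lie over arcs of angle $\le\pi$.

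Suppose that a heavy pocket lies over an arc of angle $2\alpha\le\pi$. Choose coordinates in which $B=D$ and the arc is $|\theta|<\alpha$. For $\tau\ge0$, consider the disc with center $(\tau,0)$ and radius $1-\tau\cos\alpha$. Its support function is $1+\tau(\cos\theta-\cos\alpha)$. It thus remains tangent to the two sides with normals $\pm\alpha$, and moves away from all sides whose normals satisfy $\alpha<|\theta|\le\pi$.

We increase $\tau$ until the front pocket contains exactly half of the area outside the disc, or until a new side is touched. One of these events must occur, since otherwise the front pocket would shrink to a vertex. In the first case the proof is complete. In the second case the rear pocket is not heavy, while the front pocket splits into pockets over smaller arcs, each bounded by fewer sides. If one of them is heavy, we repeat the construction. The process ends after finitely many steps.
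\endproof

{\bf Proof of Theorem~\ref{t:convex}.} {\bf 1.} The slicing cost is monotone with respect to inclusion \cite[Lemma 4.1]{BCM}. Hence $V(G)\ge\rho^3V_0$, which gives the second inequality in (\ref{main}). By monotonicity and scaling, it suffices to prove the first one for polygons.

Let $d$ be the diameter of $G$, and assume first that $d\ge2.64$. We slice $G$ by lines perpendicular to a diameter. The length $\varphi$ of the chords is a nonnegative concave function on an interval of length $d$, with integral $\pi$. Favard's inequality \cite{F} for such functions states that $\int\varphi^2\le{4\over3d}(\int\varphi)^2$. Therefore
\bel{long}
J(\Omega)~\le~{4\pi^2\over3\cdot2.64}~<~V_0-{1\over100}\,.
\eeq
\v
{\bf 2.} In the remaining case we translate and dilate $G$, so that the disc in Lemma~\ref{l:centroid} becomes $D$. Calling $s>1$ the dilation factor, we now have
$$|G|=\pi s^2,\qquad \mu\doteq|G\setminus D|=\pi(s^2-1),\qquad d\le2.64\,s,\qquad 1/s\le\rho .$$
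Let $r=R(\theta)$ be the polar equation of $\partial G$. We use rays as tails, so that
$$\ell=R-1,\qquad m={R^2-1\over2}\ge\ell,\qquad\int m\,d\theta=\mu .$$
If $q$ is a contact point, then $\ell(q)=0$. By (\ref{V0}) and (\ref{J}),
\bel{Jc}
J(q)~=~V_0+\int_0^{2\pi}\bigl[p(\theta-q)\,m+b(\theta-q)\,\ell+\ell\,m\bigr]\,d\theta .
\eeq
We claim that, for a suitable probability distribution of $q$ on the contact points, the expected values $\bar p(\theta)$, $\bar b(\theta)$ of $p(\theta-q)$, $b(\theta-q)$ satisfy
\bel{first}
\int(\bar p\,m+\bar b\,\ell)\,d\theta~\le~2.148\,\mu-b_0\int(m-\ell)\,d\theta .
\eeq

If the origin lies in the convex hull of the contact points, choose a distribution with barycenter zero. Lemma~\ref{l:pb}(ii) gives $\bar p\le\pi/2$ and $\bar b\le b_0$. Since $\pi-1<2.148$, the claim follows.

Otherwise, after a rotation, all contact points lie in $[-\alpha,\alpha]$ with $\alpha<\pi/2$, and $\pm\alpha$ are contact points. We give each of these two probability $1/2$. By concavity,
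$$\begin{array}{lll}
\bar p\le p(\alpha),&\quad\bar b\le b(\alpha)\le b_0&\quad\hbox{if }|\theta|\le\alpha,\\[1mm]
\bar p\le p(\pi-\alpha),&\quad\bar b\le b(\pi-\alpha)&\quad\hbox{if }\alpha\le|\theta|\le\pi .
\end{array}$$
Since $b(\pi-\alpha)\ge b_0$, the quantity $\bar p\,m+\bar b\,\ell+b_0(m-\ell)$ is at most $(p(\alpha)+b_0)\,m$ on the first arc, and at most $w(\pi-\alpha)\,m$ on the second. The second coefficient is the larger one, and the second arc carries a single pocket, of area $\le\mu/2$. Thus (\ref{first}) follows from Lemma~\ref{l:pb}(ii):
$${p(\alpha)+b_0+w(\pi-\alpha)\over2}~\le~\pi-1+{(\pi-3)\cos\alpha-(2-{\pi\over2})\cos^2\alpha\over2}~\le~\pi-1+0.006 .$$

From (\ref{Jc})-(\ref{first}) we conclude that some contact point $q$ satisfies
\bel{Jz}
J(q)~\le~V_0+2.148\,\mu+\int\zeta\,m\,d\theta,\qquad\quad\zeta\doteq(R-1)\Bigl(1-{b_0\over R+1}\Bigr).
\eeq
\v
{\bf 3.} We estimate the last integral on each pocket. Write $R=1/\cos\phi$, with $0\le\phi<\pi/2$. Then $m={1\over2}\tan^2\phi$, and $\zeta$ is an increasing function of $\phi$. The two tangent segments from any point of $\partial G$ to $D$ are contained in $\overline G$. This means that $\theta\mapsto\phi(\theta)$ is Lipschitz continuous with constant $1$.

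Let the $j$-th pocket lie over the arc $\Gamma_j$ and have area $\mu_j$. Let $\phi_j$ be the maximum of $\phi$ on $\Gamma_j$, and set $t_j=\tan\phi_j$, $\zeta_j=\zeta(\phi_j)$. Since $\phi$ vanishes at both ends of $\Gamma_j$, it takes every value in $]0,\phi_j[$ at least twice. Hence
$$\int_{\Gamma_j}(\zeta_j-\zeta)\,m\,d\theta~\ge~\int_0^{\phi_j}\bigl(\zeta_j-\zeta(\phi)\bigr)\tan^2\phi\,d\phi~=~\int_0^{\phi_j}(\tan\phi-\phi)\,\zeta'(\phi)\,d\phi .$$
By Lemma~\ref{l:A1} the right side is at least ${729\over256}\zeta_j^4/t_j^3$. Maximizing over the value of $\zeta_j$, we obtain
\bel{pocket}
\int_{\Gamma_j}\zeta\,m\,d\theta~\le~\zeta_j\mu_j-{729\over256}\,{\zeta_j^4\over t_j^3}~\le~{1\over3}\,t_j\,\mu_j^{4/3}.
\eeq
\v
{\bf 4.} Order the pockets so that $t_1\ge t_2\ge\cdots$. Let $x_1,x_2\in\partial G$ be points where the maxima $\phi_1,\phi_2$ are attained. Both arcs between their directions contain a contact point. Therefore the angle between $x_1$ and $x_2$ is at least $\phi_1+\phi_2$. By the law of cosines,
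$$d^2~\ge~|x_1-x_2|^2~\ge~(1+t_1^2)+(1+t_2^2)-2(1-t_1t_2)~=~(t_1+t_2)^2 .$$
Since $\mu_j\le\mu/2$ for all $j$, we have $\sum_jt_j\mu_j\le(t_1+t_2)\mu/2$. Summing (\ref{pocket}) now gives
\bel{self}
\int\zeta\,m\,d\theta~\le~{d\over3}\Bigl({\mu\over2}\Bigr)^{4/3}~\le~0.512\,s\,(s^2-1)^{1/3}\,\mu .
\eeq
\v
{\bf 5.} We claim that $s\le2.7$. There are two contact points bounding an arc of angle $2\alpha\le\pi$ over which the pockets have total area $\ge\mu/3$. Indeed, in the first case of step {\bf 2} we can select at most three contact points whose convex hull contains the origin. In the second case we take the points $\pm\alpha$.

In suitable Cartesian coordinates $(X,Y)$, the set $G$ is then contained in the wedge $X\cos\alpha+|Y|\sin\alpha<1$. This implies $\cot\alpha\le3/\mu$. The projection of $G$ on the $X$-axis contains $0$ and has length $\le d$, so that
$$\pi s^2~=~|G|~\le~{2d\over\sin\alpha}+d^2\cot\alpha .$$
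If $s>2.7$, then $\cot\alpha\le0.152$, and we get $\pi s^2\le5.35\,s+1.06\,s^2$. This is impossible for $s>2.7$.
\v
{\bf 6.} Since $V_0/\pi>1.59$,
$$V_0s^3-V_0~\ge~1.59\Bigl(s+{1\over s+1}\Bigr)\mu .$$
Combining this with (\ref{Jz}), (\ref{self}) and Lemma~\ref{l:A2}, we obtain
\bel{gain}
V_0s^3-J(q)~\ge~{\mu\over100}\,.
\eeq
Going back to the original scale, both sides are divided by $s^3$. For $1\le s\le2.7$ one has $\mu/s^3\ge1-1/s\ge1-\rho$. This completes the proof.
\endproof

\section{The eradication time of a convex island}\label{s:4}

The slicings just constructed can be used to compare eradication times. We make no attempt to optimize the threshold on $M$.

\begin{theorem}\label{t:time}
Let $G\subset\R^2$ be a bounded open convex set with area $\pi$ and inradius $\rho$. If $M\ge10^4$, then
\bel{time}
\T_M(G)~\le~\T_M(D)-{1-\rho\over200\,M^2}\,.
\eeq
\end{theorem}

{\bf Proof.} {\bf 1.} Assume first that $G$ is a polygon. Let $P(t)$ be the length of the relative boundaries in the slicing of Section~\ref{s:3}, and let $J=\int_0^\pi P\,dt$. We claim that
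\bel{plus}
P\le3,\qquad\qquad\int_0^\pi(P-I)_+\,dt~\le~600\,(V_0-J).
\eeq
For the straight slicing, $P\le2\pi/d<3$ by concavity, and the second bound follows from (\ref{long}).

For the other slicing we work in the dilated picture. Here $P=p+\ell\le2+\ell\le d$, which gives $P\le2.64$ in the original scale. Consider the function
$$H(A_1,A_2)~\doteq~{A_1+A_2\over\pi}\;I^2\Bigl({\pi A_1\over A_1+A_2}\Bigr).$$
This is the squared length of the shortest cut dividing a disc of area $A_1+A_2$ into parts of areas $A_1,A_2$. By Lemma~\ref{l:pb}(i) it is concave, homogeneous of degree one and nonnegative. Hence it is nondecreasing in each variable. Since $D\subset G$, for $A=|G\cap U_\omega|$ we obtain
$$p^2~=~H(a,\pi-a)~\le~H(A,\pi s^2-A).$$
Thus $P$ exceeds the profile of the disc of area $\pi s^2$ by at most $\ell$. The integral of this excess is at most
$$\int\ell\,(b+m)\,d\omega~\le~\Bigl({2\over3}+d-2\Bigr)\mu~\le~6\mu,$$
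because $d\le2.64\cdot2.7$. Together with (\ref{gain}), this proves (\ref{plus}).
\v
{\bf 2.} Let us clean up the sets of the slicing in their order, so that the cleaned area $A$ satisfies $\dot A=M-P(A)$. Then $\beta\ge0$, and the effort in (\ref{effort}) equals $P+\dot A=M$. Hence
$$\T_M(G)~\le~\int_0^\pi{dt\over M-P(t)}\,,\qquad\qquad\T_M(D)~=~\int_0^\pi{dt\over M-I(t)}\,.$$
The second formula holds for $M>2$, by \cite[Theorem 4.1 and Example 4.1]{BMS}. Write
$${M^2\over M-P}~=~M+P+{P^2\over M-P}\,.$$
For $0\le P\le3$, the last term is increasing in $P$, with derivative $\le6M/(M-3)^2$. If $M\ge9000$, by (\ref{plus}) it follows that
$$M^2\bigl(\T_M(G)-\T_M(D)\bigr)~\le~J-V_0+{3600\,M\over(M-3)^2}\,(V_0-J)~\le~-{V_0-J\over2}\,.$$
Since $V_0-J\ge(1-\rho)/100$, this is (\ref{time}).
\v
{\bf 3.} An admissible motion remains admissible when it is restricted to a smaller island. Moreover, $\T_M(sG)=s\,\T_{M/s}(G)$. The general case thus follows by approximating $G$ from outside with polygons.
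\endproof

\section{Sets close to a disc}\label{s:5}

We now drop convexity. For a set of area $\pi$, define its asymmetry by
$$\A(G)~\doteq~\min_{z\in\R^2}\bigl|G\,\triangle\,(z+D)\bigr| .$$

\begin{theorem}\label{t:local}
There exist constants $\delta,c>0$ such that every bounded open set $G\subset\R^2$ with $|G|=\pi$ and $\A(G)\le\delta$ satisfies
$$V(G)~\le~V_0-c\,\A(G)^2 .$$
\end{theorem}

The difficulty is that $G$ need not contain any large disc. The set $F=D\setminus G$ may be spread over many scales, and arcs with the same endpoint may see very different portions of it. Step {\bf 5} below controls these fluctuations. In step {\bf 6}, their mean is controlled through the choice of $q$.
\v
{\bf Proof.} {\bf 1.} Place the origin at a minimizer of $z\mapsto\int_G|x-z|\,dx$, so that
\bel{center}
\int_G{x\over|x|}\,dx~=~0 .
\eeq
Set $\ve\doteq|E|=|F|\ge\A(G)/2$. The continuous function $z\mapsto|\int_{z+D}x/|x|\,dx|$ vanishes only at $z=0$, and tends to $\pi$ at infinity. Hence (\ref{center}) implies that $\ve\to0$ as $\A(G)\to0$. If $\ve=0$ then $J(q)=V_0$, so we assume $\ve>0$. Writing $r=|x|$, define
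$$\Sigma~\doteq~\int_{E\cup F}\min\bigl\{1,|r-1|\bigr\}\,dx,\qquad\hbox{so that}\qquad{\ve^2\over2\pi}~\le~\Sigma~\le~2\ve .$$
It suffices to find a slicing with cost $\le V_0-c\Sigma$.

We use two parameters $K$ and $h$. The symbol $o(1)$ denotes a quantity which becomes arbitrarily small, uniformly in $G$, when we take first $K$ large, then $h$ small, and finally $\ve$ small. Constants $C,c_1$ are absolute, while $C_h$ may depend on $h$. By $\|\cdot\|$ we denote the $L^2$ norm on the circle. Split
$$E_0\doteq E\cap\{r<1+2h\},\quad F_0\doteq F\cap\{r>1-h\},\quad E_1\doteq E\setminus E_0,\quad F_1\doteq F\setminus F_0 ,$$
and split $\ell,m,f,n$ accordingly. Notice that $|E_1|+|F_1|\le\Sigma/h$. We use the tails (\ref{tail}), with a value $|\xi|\le h$ to be chosen in step {\bf 3}.

For each $q$ one has $\int[m(q+\omega)-n]\,d\omega=|E|-|F|=0$. Therefore (\ref{J}) becomes $J=V_0+L+Q$, where
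\begin{align}
L(q)&~\doteq~\pi\ell(q)+\int_0^{2\pi}\bigl[b\,\ell(q+\omega)+p\,m(q+\omega)\bigr]\,d\omega-\int_F\Bigl(p+{b\over v}\Bigr)dx,\label{L}\\
Q(q)&~\doteq~\int_0^{2\pi}\bigl[\ell(q+\omega)-f\bigr]\bigl[m(q+\omega)-n\bigr]\,d\omega .\nonumber
\end{align}
In the integral over $F$, the functions $p,b,v$ refer to the arc $\gamma(q,\omega)$ through $x$. We denote by $\overline L,\overline Q,\overline J$ the mean values with respect to $q$.
\v
{\bf 2.} In this step we show that
\bel{Lbar}
\overline L~\le~-\bigl(1-o(1)\bigr)\int_{E_0\cup F_0}|r-1|\,dx-c_1\int_{E_1\cup F_1}\min\bigl\{1,|r-1|\bigr\}\,dx .
\eeq
By Lemma~\ref{l:pb}(i), the contribution of $E$ to $\overline L$ is $\int\ell\,d\theta+|E|\log4$. Setting $y=\min\{1,r-1\}$, we have
$$\int\ell\,d\theta~\le~\int_E{1+hy\over r}\,dx~\le~|E|-\int_Ey\Bigl({1\over1+y}-h\Bigr)dx .$$

Next, let $x=re^{i\theta}\in F$. The arc through $x$ has
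$$\kappa~=~{2r\sin(\theta-q)\over1-2r\cos(\theta-q)+r^2}\,.$$
Here $|\kappa|$ increases with $r$, while $p$ is a decreasing function of $|\kappa|$. Thus $p\ge p(\theta-q)$, and the mean value of $p$ with respect to $q$ is at least $\log4$.

The term $b/v$ is the length of the gradient of the function $x\mapsto a(\omega)$. On the circle $|x|=r$, the variable $\sigma$ covers the interval $|\sigma|\le2\arctan r$. Let $O(r)$ be the oscillation of $a$ on this circle. Since $b$ decreases with $|\sigma|$, has mean $1/2$, and vanishes linearly at $|\sigma|=\pi/2$, we get
$$O(r)~\ge~4\arctan r,\qquad\qquad O(r)~\ge~\pi-C(1-r)^2 .$$
By rotational symmetry, the mean of $b/v$ with respect to $q$ equals its mean over this circle, which is at least $O(r)/(\pi r)$. Therefore the mean of $p+b/v-\lambda$ is bounded below both by $c_1(1-r)$ and by $(1-r)-C(1-r)^2$. The terms $\lambda|E|$ and $\lambda|F|$ cancel, and (\ref{Lbar}) follows.
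\v
{\bf 3.} We now show that $E_1$ and $F_1$ have a negligible effect on $Q$. Since $n_i\le f_i$ and $\ell_i\le2m_i$,
\bel{far}
\bigl|(\ell-f)(m-n)-(\ell_0-f_0)(m_0-n_0)\bigr|~\le~\ell_1m+\ell\,m_1+3f_1m+3f\,m_1+2f_1f ,
\eeq
where $\ell$ and $m$ are evaluated at $q+\omega$. We claim that, for a suitable $\xi$, the integral of the right side with respect to $q,\omega$ is $o(\Sigma)$.

Take $\xi$ uniformly distributed on $[-h,h]$. Let $x,x'\in E$ have radii $r,r'$, and assume that one of these points lies in $E_1$. Then $|\chi(r)-\chi(r')|$ lies between $l/3$ and $l$, where $l=|\log(r/r')|$. The density of $\xi(\chi(r)-\chi(r'))$ modulo $2\pi$ is thus bounded by $C_h(1+1/l)$. If $l<1$ and this density is nonzero at $\arg x-\arg x'$, then $|x-x'|\le Crl$. It follows that the expected value of $\int(\ell_1m+\ell m_1)\,d\theta$ is at most
$$C_h\int_{E_1}\int_E\Bigl(1+{1\over|x-x'|}\Bigr)dx'dx~\le~C_h\sqrt\ve\,|E_1|~=~o(\Sigma).$$
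We fix a value of $\xi$ for which this bound holds. In particular, $\|\ell_1\|^2=o(\Sigma)$.

Integrating over all arcs with a given endpoint $\theta$, we have $\int f(\theta,\omega)\,d\omega=\int_Fdx/v$. The function $1/v$ is integrable on $D$, and is bounded by $4/h^2$ on $F_1$. Hence, uniformly in $\theta$,
\bel{f1}
\int f(\theta,\omega)\,d\omega\to0\quad\hbox{as }\ve\to0,\qquad\qquad\int f_1(\theta,\omega)\,d\omega~\le~C_h|F_1| .
\eeq
Applied at $\theta=q+\omega$, this shows that the integrals of $fm_1$ and $f_1m$ are $o(\Sigma)$.

Finally, for $x\in F_1$, take a M\"obius automorphism of $D$ which maps $x$ to $0$. It is bi-Lipschitz with constant $C_h$, and it maps the arcs through $x$ to diameters. Using polar coordinates, the integral with respect to $q$ of $f$ over the arcs through $x$ is at most $C_h\sqrt\ve$. Therefore $\iint f_1f\le C_h\sqrt\ve\,|F_1|=o(\Sigma)$, proving the claim.
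\v
{\bf 4.} We turn to the boundary layer. Let $\EE$ denote the average over $\omega\in\,]0,2\pi[$. Under this average, $\kappa$ has the standard Cauchy distribution $\PP$. Set $z(r)=(1-r^2)/(2r)$. At radius $r$, an arc makes an angle $\arcsin(\kappa z)$ with the radial direction. Thus the first half of $\gamma(\theta,\omega)$ is the graph $\arg x=\theta+\Theta_\kappa(r)$, with length element $\Lambda_\kappa(r)\,dr$, where
$$\Lambda_\kappa(r)~\doteq~{1\over\sqrt{1-\kappa^2z^2}}\,,\qquad\qquad\Theta_\kappa(r)~\doteq~\int_r^1\kappa\,z(r')\,\Lambda_\kappa(r')\,{dr'\over r'}\,.$$
We set $\Lambda_\kappa=0$ when $|\kappa|z\ge1$. A direct integration gives $\EE\Lambda_\kappa=(1+z^2)^{-1/2}\le1$. For $|\kappa|\le K$ and $r>1-h$ one has $1\le\Lambda_\kappa\le1+o(1)$. Consequently
\bel{Lam}
\EE\bigl[\Lambda_\kappa\,;\,|\kappa|>K\bigr]~\le~\PP\bigl(|\kappa|>K\bigr)~\le~1/K .
\eeq

Let $g^\kappa(\theta)$ be the length of the part of this half arc inside $F_0$, so that
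$$f_0(q,\omega)~=~g^\kappa(q)+g^{-\kappa}(q+\omega).$$
Along the half arc, the distance from the boundary point to the point at radius $r$ is at most ${\pi\over2}(1-r)$. Hence $g^\kappa\le2h$, and $(g^\kappa)^2\le\pi\int(1-r)\,d\H^1$, the integral being taken over the part inside $F_0$. The same argument applies to the tails. Integrating in $\theta$ and using (\ref{Lam}), we get
\bel{L2}
\|\ell_0\|^2+\|g^0\|^2+\EE\|g^\kappa\|^2~\le~C\Sigma,\qquad\qquad\EE\bigl[\|g^\kappa\|^2\,;\,|\kappa|>K\bigr]~=~o(\Sigma).
\eeq
Together with step {\bf 3}, this yields
\bel{Q1}
\int|Q|\,dq~\le~C\Sigma .
\eeq

One has $m_0=(1+o(1))\,\ell_0$. For $|\kappa|\le K$ and $r>1-h$, the speed $v$ is $o(1)$ on the first half of the arc, and $1+o(1)$ on the second half. By (\ref{L2}) and the Cauchy-Schwarz inequality we can thus replace $m_0-n_0$ by $(\ell_0-g^{-\kappa})(q+\omega)$. This gives
$$\overline Q~=~\EE\|\ell_0-g^\kappa\|^2-X+o(\Sigma),\qquad X\doteq\EE\int g^\kappa(q)\,(\ell_0-g^{-\kappa})(q+\omega)\,dq .$$
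To estimate $X$, we may restrict to $|\kappa|\le K$ and replace $\Lambda_\kappa$ by $1$. Write each factor $g^{\pm\kappa}$ as an integral over the radius. For fixed $r,r'\in[1-h,1]$, the map
$$(q,\omega)~\mapsto~\bigl(q+\Theta_\kappa(r),~\omega-\Theta_\kappa(r)-\Theta_\kappa(r')\bigr)$$
is one-to-one, has Jacobian $1+o(1)$, and its image covers the region $|\kappa|\le K/2$. We use it with $r'=1$ in the term containing $\ell_0$. This change of variables replaces $g^{\pm\kappa}$ by $g^0$. The uncovered region contributes at most $C(\|g^0\|^2+\|\ell_0\|^2)/K$. Therefore
$$2\pi X~=~\int g^0\,d\theta\cdot\int(\ell_0-g^0)\,d\theta+o(\Sigma).$$
The first factor is at most $C\ve$. The second equals $|F_1|-|E_1|+o(\ve)$. Hence $X=o(\Sigma)$, and
\bel{Qbar}
\overline Q~=~\EE\|\ell_0-g^\kappa\|^2+o(\Sigma).
\eeq
\v
{\bf 5.} Consider the probability measure $\PP'\doteq2b\,\PP$, and set $\bar g\doteq\EE[2b\,g^\kappa]$. The key estimate is
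\bel{var}
\EE\|g^\kappa-\bar g\|^2~\le~{11\over12}\int_{F_0}(1-r)\,dx+o(\Sigma).
\eeq
By (\ref{L2}) we may again condition $\PP$ and $\PP'$ on $|\kappa|\le K$, and replace $\Lambda_\kappa$ by $1$. The left side is the sum of $\EE\|g^\kappa-\EE g^\kappa\|^2$ and $\|\EE g^\kappa-\bar g\|^2$. Each of these terms has the form $\int\langle g^\kappa,g^{\kappa'}\rangle\,dN(\kappa,\kappa')$, for a symmetric signed measure $N$ of total mass zero. Namely,
$$N_1=(\hbox{law of }(\kappa,\kappa))-\PP\otimes\PP,\qquad\qquad N_2=(\PP-\PP')\otimes(\PP-\PP').$$
Let $\nu(r)$ be the angular measure of $F_0$ on the circle of radius $r$. The correlation
$$y~\mapsto~\int{\bf 1}_{F_0}(re^{i\theta})\,{\bf 1}_{F_0}(r'e^{i(\theta+y)})\,d\theta$$
takes values in $[0,\nu(r)]$. It follows that
\bel{schur}
\int\langle g^\kappa,g^{\kappa'}\rangle\,dN~\le~2\int_{1-h}^1\nu(r)\int_r^1\Delta_N(r,r')\,dr'\,dr,
\eeq
where $\Delta_N$ is the mass of the positive part of the image of $N$ under the map $(\kappa,\kappa')\mapsto\Theta_\kappa(r)-\Theta_{\kappa'}(r')$.

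Since $|2b-1|\le1-b$ for $0\le b\le2/3$, the total variation of $\PP-\PP'$ is at most $1/2+o(1)$. Hence $\Delta_{N_2}\le1/8+o(1)$.

For $N_1$, put $\tau=(1-r')^2/(1-r)^2\le1$. In the ${\cal C}^1$ norm on $|\kappa|\le K$,
$${2\,\Theta_\kappa(r)\over(1-r)^2}=\kappa+o(1),\qquad\qquad{2\,\Theta_\kappa(r')\over(1-r)^2}=\tau\kappa+o(1).$$
Assume $\tau\le1-1/K$. Up to $o(1)$ in total variation, we are then comparing the laws of $(1-\tau)\kappa$ and $\kappa-\tau\kappa'$, with $\kappa,\kappa'$ independent. These are Cauchy laws with scales $1-\tau$ and $1+\tau$. Their densities cross at $\pm\sqrt{1-\tau^2}$, and the positive part of their difference has mass ${2\over\pi}\arcsin\tau\le\tau$. Thus $\Delta_{N_1}\le\tau+o(1)$. For $\tau>1-1/K$ the same bound holds because $\Delta_{N_1}\le1$.

Since
$$2\int_r^1\Bigl(\tau+{1\over8}\Bigr)dr'~=~\Bigl({2\over3}+{1\over4}\Bigr)(1-r),$$
the estimate (\ref{var}) follows from (\ref{schur}).
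\v
{\bf 6.} Set $\eta={1\over2}\min\{{1\over12},c_1\}$. To reach a contradiction, assume that
\bel{absurd}
J(q)~\ge~V_0-\eta\Sigma\qquad\hbox{for every }q .
\eeq
By (\ref{Lbar}) and (\ref{Q1}), $\overline J\le V_0+C\Sigma$. Together with (\ref{absurd}) this implies $\int|J-V_0|\,dq\le C\Sigma$, hence
\bel{LL1}
\int|L|\,dq~\le~C\Sigma .
\eeq
Consider the function $u\doteq\ell_0-\bar g$, which satisfies $|u|\le Ch$. We claim that
\bel{conv}
\|L-\pi u-w*u\|^2~=~o(\Sigma),\qquad\qquad\Bigl|\int u\,e^{i\theta}\,d\theta\Bigr|^2~=~o(\Sigma).
\eeq
Indeed, by step {\bf 3} the contributions of $E_1$ and $F_1$ to (\ref{L}) have squared norm $o(\Sigma)$. The contribution of $E_0$ is $\pi\ell_0+w*\ell_0+o(\ve)$. Moreover,
$$\int_{F_0}\Bigl(p+{b\over v}\Bigr)dx~=~\pi\bar g(q)+\int_{F_0}Z_q(x)\,dx,$$
where $Z_q=p$ on the first halves of the arcs, and $Z_q=p+b/v$ on the second halves. The function $Z_q$ is bounded by $5$. As $r\to1$, it satisfies $Z_q(re^{i\theta})\to w(\theta-q)$ for $\theta\ne q$. By dominated convergence and rotational symmetry, the last integral differs from $\int_{F_0}w(\arg x-q)\,dx$ by $o(\ve)$, in the $L^2$ norm with respect to $q$.

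By (\ref{Lam}), for periodic functions $\varphi$ with bounded Lipschitz norm one has, uniformly,
$$\int\varphi\,\bar g\,d\theta=\int_{F_0}\varphi(\arg x)\,dx+o(\ve),\qquad\int\varphi\,\ell_0\,d\theta=\int_{E_0}\varphi(\arg x)\,dx+o(\ve).$$
Taking $\varphi=w(\cdot-q)$ we obtain the first part of (\ref{conv}). Taking $\varphi=e^{i\theta}$, and using (\ref{center}) together with $(|E_1|+|F_1|)^2=o(\Sigma)$, we obtain the second part.

By Lemma~\ref{l:pb}(iii), the Fourier multiplier of $u\mapsto\pi u+w*u$ vanishes for $k=\pm1$, and is at least $\pi/4$ for all other $k$. From (\ref{LL1})-(\ref{conv}) it follows that
$${\pi\over4}\|u\|^2~\le~\langle u,\pi u+w*u\rangle+o(\Sigma)~\le~Ch\Sigma+o(\sqrt\Sigma)\,\|u\|+o(\Sigma).$$
Therefore $\|u\|^2=o(\Sigma)$.
\v
{\bf 7.} Since $\ell_0-g^\kappa=u-(g^\kappa-\bar g)$, by (\ref{Qbar}) and (\ref{var}) we now have
$$\overline Q~\le~{11\over12}\int_{F_0}(1-r)\,dx+o(\Sigma).$$
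Adding (\ref{Lbar}), we find $\overline J\le V_0-(2\eta-o(1))\Sigma$. For suitable $K,h$ and all $\ve$ small enough, this contradicts (\ref{absurd}). Hence, by Lemma~\ref{l:J},
$$V(G)~\le~V_0-\eta\Sigma~\le~V_0-{\eta\over8\pi}\,\A(G)^2 .$$
\endproof

\section{Appendix: two elementary inequalities}

\begin{lemma}\label{l:A1}
Let $\zeta$ be the function in (\ref{Jz}), with $R=1/\cos\phi$. For $0<\phi<\pi/2$ one has
$$\int_0^\phi(\tan y-y)\,\zeta'(y)\,dy~\ge~{729\over256}\,{\zeta(\phi)^4\over\tan^3\phi}\,.$$
\end{lemma}

{\bf Proof.} Set $\tau=\tan(\phi/2)<1$ and $k=1-b_0/2=0.71460\ldots$. Then
$$\zeta~=~{2\tau^2\bigl(k+(1-k)\tau^2\bigr)\over1-\tau^2}~=~2k\tau^2+2\tau^4+2\tau^6+\cdots,$$
$$\tan\phi-\phi~=~{2\tau\over1-\tau^2}-2\arctan\tau~=~{8\over3}\tau^3+{8\over5}\tau^5+{16\over7}\tau^7+\cdots .$$
All coefficients of odd powers $\tau^3,\tau^5,\ldots$ in the last series are $\ge8/5$. The left side of the inequality is therefore $\tau^5\sum_{n\ge0}A_n\tau^{2n}$, where
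$$A_0={32k\over15},\qquad A_1={1\over7}\Bigl({64\over3}+{32k\over5}\Bigr),\qquad A_2={1\over9}\Bigl(32+{64\over5}+{64k\over7}\Bigr),$$
$$A_n~\ge~{1\over2n+5}\Bigl({32\over3}(n+1)+{32\over5}(2n-1)\Bigr)~>~6\qquad\hbox{for }n\ge3 .$$
The right side equals
$${729\over128}\,{\tau^5\bigl(k+(1-k)\tau^2\bigr)^4\over1-\tau^2}~=~\tau^5\sum_{n\ge0}B_n\tau^{2n},\qquad B_n={729\over128}\sum_{j\le n}{4\choose j}k^{4-j}(1-k)^j<6 .$$
To four decimals,
$$(A_0,A_1,A_2)=(1.5245,\,3.7010,\,5.7037),\qquad(B_0,B_1,B_2)=(1.4852,\,3.8577,\,5.2791).$$
The difference of the two sides is thus at least $\tau^5(0.039-0.157\,\tau^2+0.42\,\tau^4)$. This is positive, because $0.157^2<4\cdot0.039\cdot0.42$.
\endproof

\begin{lemma}\label{l:A2}
For $1\le s\le2.7$ one has
$$\Psi(s)~\doteq~1.59\Bigl(s+{1\over s+1}\Bigr)-0.512\,s\,(s^2-1)^{1/3}~\ge~2.158 .$$
\end{lemma}

{\bf Proof.} The function $s+1/(s+1)$ is convex. The second derivative of $s(s^2-1)^{1/3}$ has the sign of $5s^2-9$. Hence $\Psi$ is convex on $[1,\sqrt{1.8}]$. Since $\Psi(1.2)>2.163$ and $0<\Psi'(1.2)<0.023$, the tangent line at $s=1.2$ gives the bound on this interval.

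On $[\sqrt{1.8},2]$ and on $[2,2.7]$, replace $s+1/(s+1)$ by its tangent line at $s=1.5$ and at $s=2.5$, respectively. On each interval this gives a concave lower bound for $\Psi$. Its values at the endpoints exceed $2.17$ and $2.21$ on the first interval, and $2.22$ and $2.169$ on the second.
\endproof

\end{document}
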